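# How many real replicas reveal the hidden ultrametric tree of a spherical spin glass?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real replicas constrained to an ultrametric tree give a meaning to the decreasing Parisi function of $p$-spin glasses. As the tree grows, their best energy can be brought down to the algorithmic threshold. We determine how many replicas this takes in spherical models at zero temperature, with finitely many interaction orders and no external field. In the pure $p$-spin model, $p\ge3$, the best regular tree with at most $m$ replicas misses the threshold by $(c_p+o(1))(\log_2m)^{-4}$, with $c_p$ explicit. Unbalanced trees do far better. In every model without a two-spin term, the smallest miss over all trees lies between $e^{-7\sqrt{\log m}}$ and $e^{-\sqrt{\log m}}$ for large $m$. With a two-spin term it is either zero or $\exp(-\Theta(\sqrt{\log m\log\log m}))$. The lower bounds rest on an estimate for the energies of the clusters that contain the ground state of a thin band.

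## 1 Introduction

The replica equations of the spherical $p$-spin glass have solutions with a decreasing Parisi function [2]. Baviera and Virasoro [1] argued that such a solution describes real replicas arranged on an ultrametric tree. The probabilistic interpretation is restored as soon as each branching number exceeds a critical value $R^c$, the ratio of two consecutive Parisi parameters.

To see the whole decreasing function one needs closely spaced levels, and then $R^c$ tends to one. But a cluster cannot split into $1.01$ equal parts. We ask what the integrality of real replicas costs: how well can the hidden tree be resolved with $m$ of them?

The limit $m\to\infty$ is understood. Subag's Hessian ascent [3] fills any finite tree with configurations at an energy $E_{\rm alg}$. Huang and Sellke [4,5] proved that on deep and widely branching regular trees one cannot do appreciably better. This is their branching overlap gap property, which also allows correlated copies of the disorder. Dependence on the number of replicas has been studied by the replica method for equidistant cliques in the binary perceptron [6]. We know of no earlier determination of the rate of approach to $E_{\rm alg}$, and of no quantitative lower bound valid for all trees.

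A fractional branching number can be imitated by a cluster that sheds a small fraction of its replicas at each level. In the pure model this lowers the number of replicas needed for accuracy $\epsilon$ from $\exp(\Theta(\epsilon^{-1/4}))$ to $\exp(\Theta(\log^2(1/\epsilon)))$. To prove that no tree does better we return to a second question of [1], namely which clusters contain the ground state.

Section 2 states the results and extends the condition of [1] to arbitrary trees. Section 3 constructs the trees. Section 4 estimates the ancestors of a ground state, Section 5 deduces the lower bounds, and Section 6 lists what remains open.

## 2 The proposal: real replicas on unbalanced trees

### 2.1 The constrained system

Let $\xi\ne0$ be a polynomial with nonnegative coefficients and $\xi(0)=\xi'(0)=0$. Let $H$ be the centred Gaussian polynomial on $\mathbb R^N$ with
$$\mathbb E\,H(\sigma)H(\sigma')=\xi(\sigma\cdot\sigma')/N .$$
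Configurations are unit vectors, and we choose the sign so that energies are maximised. Put
$$\psi=(\xi'')^{-1/2},\qquad \zeta=-\psi',\qquad E_{\rm alg}=\int_0^1\sqrt{\xi''(q)}\,dq .$$
In the pure model $\xi(q)=q^p$, the function $\zeta\propto q^{-p/2}$ is the decreasing Parisi function at zero temperature, and $E_{\rm alg}=2\sqrt{(p-1)/p}$ is the usual threshold energy.

A *tree with $m$ leaves* is a symmetric $m\times m$ matrix $Q$ with $Q_{ii}=1$, $0\le Q_{ij}<1$ for $i\neq j$, and $Q_{ij}\ge\min(Q_{ik},Q_{kj})$. We picture $m$ copies of $[0,1]$, with copies $i$ and $j$ glued up to level $Q_{ij}$. The *cluster* $\mathcal V$ of a point of the tree is the set of leaves descending from it. The tree is *regular* if there are $K$ levels at which every cluster splits into $R_1,\dots,R_K\ge2$ equal parts respectively, and no other branching. These are the trees of [1,4,5].

With maxima taken under the constraints $\sigma_i\cdot\sigma_j=Q_{ij}$, define
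$$\epsilon^+(Q)=\limsup_{N}\mathbb E\max\frac1m\sum_iH(\sigma_i)-E_{\rm alg},\qquad
\epsilon^-(Q)=\liminf_{N}\mathbb E\max\min_iH(\sigma_i)-E_{\rm alg}.$$
Let $\epsilon_m^\pm$ be their infima over trees with at most $m$ leaves. Our upper bounds thus control the mean energy, and our lower bounds control every replica at once.

**Theorem 1.** *The following hold for all $m\ge m_0(\xi)$.*

*(a) If $\xi''(0)=0$, in particular in the pure model with $p\ge3$, then*
$$e^{-7\sqrt{\log m}}\le\epsilon_m^-\le\epsilon_m^+\le e^{-\sqrt{\log m}}.$$

*(b) If $\xi''(0)>0$ and $\psi$ is not concave on $[0,1]$, then*
$$e^{-9\sqrt{\log m\log\log m}}\le\epsilon_m^-\le\epsilon_m^+\le e^{-\sqrt{\log m\log\log m}}.$$

*(c) If $\xi''(0)>0$ and $\psi$ is concave on $[0,1]$, then $\epsilon_m^\pm=0$.*

Case (c) is the known case of full replica symmetry breaking [3], included to complete the classification.

**Theorem 2.** *Let $\xi(q)=q^p$ with $p\ge3$. The infima of $\epsilon^+(Q)$ and of $\epsilon^-(Q)$ over regular trees with at most $m$ leaves are both*
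$$\frac{c_p+o(1)}{(\log_2m)^4},\qquad c_p=\frac{625}{288}\Big(1-\frac2p\Big)^2E_{\rm alg}.$$

Below, "with high probability" refers to the dimension tending to infinity, all other parameters being fixed. Besides Gaussian concentration we use two standard facts.

- **(F1)** With high probability, the derivatives of order at most four of such a field are bounded in operator norm on the ball of radius 2, by a constant depending only on its covariance (see [10, Proposition 2.12]).
- **(F2)** The spectral distribution of an $n\times n$ GOE matrix deviates from the semicircle by a fixed amount with probability at most $e^{-cn^2}$ [11].

### 2.2 The probabilistic inequalities on an arbitrary tree

For a positive function $\phi$ on $[0,1]$ define its cost
$$\mathcal K(\phi)=\frac12\int_0^1\Big(\xi''\phi+\frac1\phi\Big)-E_{\rm alg}=\frac12\int_0^1\frac{(\phi/\psi-1)^2}{\phi}.$$
The next lemma replaces the condition $R\ge R^c$. For regular trees the rescaling by cluster sizes is the one used in [1,4].

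**Lemma 1.** *Cut the tree $Q$ into finitely many edges. Let $\phi$ be a positive continuous function on it, affine on each edge $e$ with slope $-\alpha_e|\mathcal V_e|$. Suppose that $\alpha_e\ge0$ does not decrease from the root to the leaves. Then $\epsilon^+(Q)\le\frac1m\sum_i\mathcal K(\phi_i)$, where $\phi_i$ is the restriction of $\phi$ to the path to leaf $i$.*

*Proof.* Put $\Xi(R)=\sum_{i,j}\xi(R_{ij})$, and let $\nu_Q$ be the rotation-invariant probability on configurations with overlaps $Q$. Let $\Phi$ be a piecewise linear path of matrices, increasing in the semidefinite order from $0$ to $Q'\prec Q$. Let $x\in[0,1)$ be a nondecreasing step function along it. Put $\Lambda=Q-Q'+\int x\,d\Phi$, integrating over the part of the path still to be run. The Crisanti–Sommers bound is
$$\limsup_N\frac2N\mathbb E\log\int e^{N\beta\sum_iH(\sigma_i)}d\nu_Q\le\beta^2\Big[\Xi(Q)-\Xi(Q')+\int x\,d\Xi(\Phi)\Big]+\int{\rm tr}(\Lambda^{-1}d\Phi)+\log\frac{\det(Q-Q')}{\det Q}.\tag{1}$$

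For even $\xi$ this is due to Panchenko and Talagrand [7] and Ko [8]. For general $\xi$ we derive it from Chen's preprint [9, Proposition 5.1, with (1.9) and (1.12)]. Change basis so that $Q=I$, transforming $\Xi$ accordingly. Chen's result says that, for every increasing path $0\preceq\pi(s)\preceq I$, the left side of (1) is at most $\beta^2\int_0^1[\Xi(I)-\Xi(\pi)]\,ds$ plus
$$\sup_Y\min_{Z_0\succ0}\Big\{{\rm tr}Z_0-m-\log\det Z_0+{\rm tr}\,Z_0^{-1}Y(0)+\int_0^1\log\frac{\det Z_s}{\det Z_0}\frac{ds}{s^2}-\int_0^1{\rm tr}\,Y(I-\pi)\,ds\Big\}.$$
Here $Y$ ranges over square-integrable increasing paths of positive semidefinite matrices, and $Z_s=Z_0+\int_0^su\,dY(u)$.

Take for $\pi(s)$ the last point of $\Phi$ at which $x\le s$ (or $0$ if there is none), and let $\Lambda_s$ be the value of $\Lambda$ there. The $\beta^2$ terms then agree. By Fubini,
$$\int_0^1{\rm tr}\,Y(I-\pi)\,ds={\rm tr}\,Y(0)\Lambda_0+\int_0^1{\rm tr}\,\Lambda_s(Z_s-Z_0)\,\frac{ds}{s^2}.$$
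Choose $Z_0=\Lambda_0^{-1}$ and use $\log\det Z-{\rm tr}\,\Lambda Z\le-\log\det\Lambda-m$. After an integration by parts, the braces are at most
$${\rm tr}\Lambda_0^{-1}-m+\log\det\Lambda_0+\int(1-x)\,{\rm tr}[(\Lambda^{-1}-\Lambda_0^{-1})d\Phi]=\log\det(I-Q')+\int{\rm tr}(\Lambda^{-1}d\Phi).$$
This proves (1).

Now run through the edges in order of increasing $\alpha_e$, ancestors first. On $e$ take $d\Phi=1_{\mathcal V_e}1_{\mathcal V_e}^{T}dq$ and $x=\alpha_e/\beta$. Stop the last edge of leaf $i$ at level $1-\phi_i(1)/\beta$. As $\beta\to\infty$, $\beta\Lambda$ tends to $\Lambda'={\rm diag}(\phi_i(1))+\int\alpha\,d\Phi$.

When we are at level $q$ on $e$, the edges still to be run are all the descendants of $e$, together with edges whose clusters are disjoint from $\mathcal V_e$. Hence $\Lambda'1_{\mathcal V_e}=\phi(q)1_{\mathcal V_e}$. Also $d\Xi(\Phi)=|\mathcal V_e|^2\xi'(q)\,dq$. The right side of (1), divided by $\beta$, therefore tends to
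$$\sum_i\Big[\xi'(1)\phi_i(1)-\int\xi'\phi_i'+\int\frac1{\phi_i}\Big]=\sum_i\int\Big(\xi''\phi_i+\frac1{\phi_i}\Big).$$
By (F1), the left side divided by $\beta$ tends to $2\limsup_N\mathbb E\max\sum_iH(\sigma_i)$. ∎

In case (c), taking $m=1$ and piecewise linear interpolations of $\psi$ gives $\epsilon_m^+\le0$.

## 3 Calculations for the spherical $p$-spin glass

### 3.1 Branching numbers close to one

We prove the upper bounds of Theorem 1. Let $M$ be a large integer and $\theta=1-1/M$. We first choose levels $q_0<\dots<q_J=1$.

In case (a), let $p\ge3$ be the lowest degree in $\xi$. Then $q^{p/2}\zeta(q)$ is smooth and positive on $[0,1]$. So $\zeta e^u$ is nondecreasing, where $u(q)=\frac p2\log q+\Gamma q$ and $\Gamma$ is a large constant. Space the levels equally in $u$, with step $\delta=1/(M+\sqrt M)$, and take $J=\lceil4\delta^{-1}\log M\rceil$. Then $q_0^{p/2}\asymp M^{-4}$.

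In case (b), $\zeta e^{\Gamma q}$ is nondecreasing for an integer $\Gamma\ge\frac32\max\xi'''/\xi''$. Take $J=\Gamma M$ and $q_j=j/J$.

Let $\bar\phi$ be the linear interpolation of $\psi$ at these levels, constant on $[0,q_0]$. Let $-\zeta_j$ be its slope on $[q_{j-1},q_j]$. We claim that
$$\zeta_{j+1}\ge\theta\zeta_j,\qquad\mathcal K(\bar\phi)=O(M^{-4}).\tag{2}$$
In case (b) the ratio of slopes is at least $e^{-1/M}$. In case (a), $\zeta_j$ equals the value of $\zeta$ at the midpoint of the cell up to a factor $1+O(\delta^2)$, so the ratio is at least $1-\delta-O(\delta^2)\ge\theta$. In both cases $\bar\phi/\psi=1+O(M^{-2})$ on $[q_0,1]$. In case (a), the interval $[0,q_0]$ costs at most $q_0/\psi(q_0)=O(M^{-4})$.

**The tree.** Start with one cluster of $m$ replicas. At each of the levels $q_1,\dots,q_{J-2}$, apply the following rules.

- A cluster of size $s\ge M^4$ splits into a *light* part of size $\lceil s/M\rceil$ and a *heavy* part containing the rest.
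- A smaller cluster dissolves into single leaves, which we call *early*.

All remaining clusters dissolve at $q_{J-1}$.

Each part has size at most $\theta s$. By (2), the function $\bar\phi$ satisfies the monotonicity condition of Lemma 1, and we use it everywhere except on the last edge of an early leaf.

A cluster dissolving early at $q_j$ has size at least $M^3$. We may therefore continue $\phi$ on its leaves with slope $-\zeta_jM^{-3}$. In case (a), $\zeta_j\le C\psi(q_j)/q_j\le C'M^{8/3}\psi(q_j)$, and in case (b), $\zeta_j\le C$. So $\phi$ stays in $[\psi(q_j)/2,\psi(q_j)]$ on that edge. An early leaf thus costs $O(\psi(q_0))$, which is $O(M^4)$ in case (a) and $O(1)$ in case (b).

Follow a uniformly chosen leaf, and let $T$ be its number of light steps. At each split the conditional probability of a light step is at most $M^{-1}+M^{-4}$. A light step divides the size of the cluster by at most $M$. All the heavy steps together divide it by at most $M^5$ in case (a), and by a constant in case (b).

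In case (a), $\mathbb Ee^T\le\exp((e-1)J(M^{-1}+M^{-4}))\le M^7$, so $\mathbb P(T\ge15\log M)\le M^{-8}$. If $\log m\ge15\log^2M+9\log M$, no leaf with $T<15\log M$ is early. Lemma 1 then gives $\epsilon_m^+=O(M^{-4})$. Take the largest admissible $M$ and note that $4/\sqrt{15}>1$.

In case (b), put $B=\lceil5\log M/\log\log M\rceil$. Then $\mathbb P(T\ge B)\le\binom JB(2/M)^B\le M^{-4}$. So $\epsilon_m^+=O(M^{-4})$ when $m\ge M^{B+5}$. This allows $\log M\sim\sqrt{\log m\log\log m/10}$, and $4/\sqrt{10}>1$. ∎

### 3.2 Regular trees

We prove the upper bound of Theorem 2. In the pure model put
$$\varrho=\Big(\frac{\psi''^2}{1440\,\psi^3}\Big)^{1/5}\propto q^{p/10-1}.\qquad\text{Then}\quad\Big(\int_0^1\varrho\Big)^5=c_p.\tag{3}$$
Let $K=\lfloor\log_2m\rfloor$ and $j_0=\lceil\log K\rceil$. Put $q_j=(j/K)^{10/p}$ and $d_j=q_j-q_{j-1}$. Use the binary tree branching at the levels $q_j$ with $j_0<j<K$.

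Set $\phi(q_j)=\psi(q_j)-\psi''(q_j)d_j^2/12$ for $j\ge j_0$. Interpolate linearly, and keep $\phi$ constant on $[0,q_{j_0}]$. Consecutive slopes beyond $q_{j_0}$ have ratio $1+O(1/j)>1/2$, so Lemma 1 applies.

On the $j$th cell, parametrised by $t\in[0,1]$,
$$\phi-\psi=\psi''d_j^2\big[\tfrac12t(1-t)-\tfrac1{12}+O(1/j)\big].$$
Since $\int_0^1[\frac12t(1-t)-\frac1{12}]^2dt=\frac1{720}$, this cell costs $(1+O(1/j))(\int_{q_{j-1}}^{q_j}\varrho)^5=(1+O(1/j))c_pK^{-5}$. The initial interval costs $O((j_0/K)^5)$. The total is $(c_p+o(1))K^{-4}$. ∎

## 4 The saddle point equations and the clusters that contain the ground state

### 4.1 Bands and chains

Fix $0<a<b\le1$. Define $\chi$ by $\chi(0)=\chi'(0)=0$ and
$$\chi''(t)=\xi''(a+(b-a)t)/\xi''(a).$$
Let $h$ be the field on $\mathbb R^n$ with covariance $\chi(y\cdot y')/n$, and put
$$\lambda=\frac{b-a}{\psi(a)},\qquad A(t)=\int_0^t\sqrt{\chi''},\qquad r(t)=2\sqrt{\chi''(t)}.$$
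If $|x|^2=a$ and $U$ is a fixed subspace containing $x$, then on $U^\perp$, of dimension $n$,
$$H(x+\sqrt{b-a}\,y)-H(x)-\sqrt{b-a}\,\nabla H(x)\cdot y\ \overset{\rm law}=\ \lambda\sqrt{n/N}\,h(y).\tag{4}$$

Fix $0<t_1<\dots<t_d=1$. A *chain* is a sequence $(y_j)_{j\le d}$ with $y_i\cdot y_j=\min(t_i,t_j)$. A profile $(e_j)$ is *plentiful* if, for all $k$ and $\delta>0$, with high probability there are $k$ mutually orthogonal chains, each satisfying $h(y_j)\ge e_j-\delta$ for all $j$.

The following lemma is an instance of Subag's uniform concentration argument [12].

**Lemma 2.** *Let $(e_j)$ be plentiful, and fix $k_0$ and $\delta>0$. With high probability, for every $x$ with $|x|^2=a$ and every subspace $U$ of dimension at most $k_0$, there is a chain orthogonal to $U$ such that*
$$H(x+\sqrt{b-a}\,y_j)-H(x)\ge\lambda e_j-\delta\quad\text{for all }j.$$

*Proof.* We may enlarge $U$ to contain $x$ and $\nabla H(x)$. It therefore suffices to treat the field (4), simultaneously for all pairs $x\in U$ with $U$ of a fixed dimension.

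For one pair, let $S_k$ be the maximum of $k^{-1}\sum_i\min_j[h(y^i_j)-e_j]$ over $k$ mutually orthogonal chains. It is a max–min of affine functions of the disorder, each of variance at most $\chi(1)/kn$. Its median is at least $-\delta$ for large $n$. Hence $\mathbb P(S_k<-2\delta)\le e^{-kn\delta^2/2\chi(1)}$.

The pairs $(x,U)$ have a net of size $e^{CN}$, with $C$ independent of $k$, such that every pair is the image of a net point under a rotation close to the identity. Take $k$ large, apply a union bound and (F1), and rescale $\delta$. ∎

Next we run Subag's algorithm [3], while also controlling the final gradient.

**Lemma 3.** *For all $k$ and $\eta>0$, with high probability there are $k$ mutually orthogonal chains with $|h(y_j)-A(t_j)|\le\eta$ for all $j$ and $|\nabla h(y_d)-r(1)y_d|\le\eta$.*

*Proof.* Fix $\rho>0$, and evaluate $r$ and $r'$ at $|y|^2$. We claim that, with high probability, for all $|y|,|u|\le1$ there is a subspace of dimension at least $c(\rho)n$ whose unit vectors satisfy
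$$|\nabla^2h(y)v-rv|\le\rho,\qquad\nabla^3h(y)[u,v,v]\le2r'\,y\cdot u+\rho.\tag{5}$$

For fixed $y,u$, the compression $\mathsf A$ of $\nabla^2h(y)$ to $\{y,u\}^\perp$ is a GOE matrix with edge $r$, up to a factor $1+O(1/n)$. By Gaussian regression, the compression of $\nabla^3h(y)[u]$ equals $(2r'/r)(y\cdot u)\mathsf A+\mathsf A'$, where $\mathsf A'$ is a multiple of an independent GOE matrix.

By (F2), outside an event of probability $e^{-cn^2}$, the spectral subspace of $\mathsf A$ near $r$ has dimension proportional to $n$, and $\mathsf A'\preceq0$ on a subspace of it of at least a third of that dimension. Two more linear conditions make $\nabla^2h(y)v$ orthogonal to $y$ and $u$. A net and (F1) complete the proof of the claim.

Build each chain from $y=0$ by steps $\sqrt\tau\,v$, along a fine partition containing the $t_j$. Put $g=\nabla h(y)-ry$ and $u=g/|g|$, with $u=0$ if $g=0$. Choose a unit vector $v$ satisfying (5) and orthogonal to $\nabla h(y)$, to $\nabla^2h(y)g$, and to all earlier steps of all chains. In particular $v\perp g$.

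The energy increases by $\frac\tau2(r+O(\rho))+O(\tau^{3/2})$. The vector $g$ becomes
$$g+\sqrt\tau\,(\nabla^2h-r)v+\tau\big(\tfrac12\nabla^3h[v,v,\cdot]-r'y\big)+O(\tau^{3/2}).$$
By (5), $|g|^2$ increases by at most $\tau\rho^2+\tau\rho|g|+O(\tau^{3/2})$. Initially $g=0$. Sum over the steps, and take $\rho$ and the mesh small. ∎

### 4.2 The saddle point in a thin band

Put
$$\ell=\frac{b-a}a,\qquad\mu=\frac{a\,\xi'''(a)}{\xi''(a)},\qquad\gamma=\frac{a^2\psi''(a)}{\psi(a)}.$$
From now on $\gamma\ge\gamma_0>0$, and $\ell$ is small in terms of $\xi$ and $\gamma_0$ only. Both $\mu$ and $\gamma$ are bounded, and $\mu$ is bounded below because $\gamma\le\frac34\mu^2$. Uniformly in $a$,
$$\chi(t)=\frac{t^2}2+\frac{\mu\ell}6t^3+O(\ell^2),\qquad(\chi'')^{-1/2}=1-\frac{\mu\ell}2t+\frac{\gamma\ell^2}2t^2+O(\ell^3),\tag{6}$$
and $(\chi'')^{-1/2}$ is strictly convex on $[0,1]$.

Choose $z,w>0$ solving the one-step equations
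$$\chi'(1)=\frac1{z(z+w)},\qquad\chi(1)=\frac1{w^2}\Big[\log\Big(1+\frac wz\Big)-\frac w{z+w}\Big].$$
A solution exists because the ratio of the second right side to the first takes every value in $(0,\frac12)$ as $w/z$ varies.

Let $\phi(t)=z+w(1-t)$, and define $D$ by $D''=\phi^{-2}-\chi''$ and $D(0)=D'(0)=0$. The equations say that $D(1)=D'(1)=0$. By Rolle's theorem $D''$ has two zeros in $(0,1)$. By strict convexity it has no others, and its signs are $+,-,+$. Hence $D>0$ on $(0,1)$ and $z^2\chi''(1)<1$.

The first of these inequalities, with the equations, is the condition called strictly 1RSB in [10]. By [10, Theorem 2.1, Lemma 2.2 and Proposition 2.8], the maximum of $h$ on the unit sphere converges in probability to
$$E_*=\frac12\int_0^1\Big(\chi''\phi+\frac1\phi\Big)=z\chi'(1)+w\chi(1)=\frac1w\log\Big(1+\frac wz\Big).$$
Moreover, with high probability there are any fixed number of nearly orthogonal points with energy arbitrarily close to $E_*$. By (F1) we may take them exactly orthogonal.

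The one-step equations also say that $\phi$ minimises the convex functional $\frac12\int(\chi''\phi+1/\phi)$ among positive affine functions. Thus
$$\Delta:=E_*-A(1)=\min_\phi\frac12\int_0^1\frac{(\phi\sqrt{\chi''}-1)^2}\phi .$$
By (6), the minimum is $O(\ell^4)$. Equivalence of norms on affine functions then gives $\|\phi-(\chi'')^{-1/2}\|_\infty=O(\ell^2)$. The squared $L^2$ distance from $t^2$ to the affine functions is $1/180$, so
$$\Delta=(1+O(\ell))\frac{\gamma^2\ell^4}{1440},\qquad w=(1+O(\ell))\frac{\mu\ell}2.\tag{7}$$

We also need the annealed complexity of critical points with energy and radial derivative $X=(E,r)$, in the form familiar from [13]:
$$\Theta(X)=\frac12-\frac12\log\chi'(1)+\Omega(r)-\frac12X\cdot\Sigma^{-1}X,\qquad\Sigma=\begin{pmatrix}\chi(1)&\chi'(1)\\\chi'(1)&\chi'(1)+\chi''(1)\end{pmatrix}.$$
Here $\Omega(r)$ is the mean of $\log|r-\cdot|$ under the semicircle law with edge $r_0=2\sqrt{\chi''(1)}$. It is concave on $[r_0,\infty)$. At $r_*=z\chi''(1)+1/z$ it has value $\frac12z^2\chi''(1)-\log z$ and derivative $z$.

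Put $X_*=(E_*,r_*)=\Sigma(w,z)^T$. Substitution gives $\Theta(X_*)=0$, and concavity gives
$$\Theta(X)\le w(E_*-E)-\tfrac12(X-X_*)\cdot\Sigma^{-1}(X-X_*)\qquad(r\ge r_0).\tag{8}$$
The endpoints in Lemma 3 correspond to $X_0=(A(1),r_0)$. We have $r_*-r_0=(1-z\sqrt{\chi''(1)})^2/z=O(\ell^4)$ and $\Sigma\succeq c\ell I$. Therefore
$$\Theta(X_0)\le w\Delta,\qquad(X_0-X_*)\cdot\Sigma^{-1}(X_0-X_*)=O(\ell^7).\tag{9}$$

### 4.3 The ancestors of a ground state

**Proposition 4.** *For $\ell$ small, independently of $d$ and the $t_j$, the following profile is plentiful:*
$$e_d=A(1)+\Delta,\qquad e_j=A(t_j)-\frac{\mu\gamma\ell^3}{240}\quad(j<d).$$

The idea is that the points produced by Hessian ascent have good ancestors by construction, and their complexity is only $O(\ell^5)$. So few critical points cannot be very atypical. Typical critical points, and the ground states among them, must then have almost equally good ancestors.

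Let $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_k)$ be an orthonormal frame, and let $P$ project onto its orthogonal complement. Put
$$X_i=(h(\sigma_i),\,\sigma_i\cdot\nabla h(\sigma_i)),\qquad g_i=P\nabla h(\sigma_i).$$
For a fixed frame these are all independent, with covariances $\Sigma/n$ and $\chi'(1)P/n$.

Consider $k$ mutually orthogonal chains ending at the $\sigma_i$. Their points have the form $y=t\sigma_i+v$, with $Pv=v$ and $|v|^2=t(1-t)$. Subtract the regression on the endpoint data by setting
$$h^\circ(y)=h(y)-(\chi(t),t\chi'(t))\,\Sigma^{-1}(X_i-X_0)-\frac{\chi'(t)}{\chi'(1)}\,g_i\cdot v,\tag{10}$$
and maximise over such chains:
$$F(\boldsymbol\sigma)=\max\frac1k\sum_i\min_j\,[h^\circ(y_j^i)-A(t_j)].$$

Write the quadratic part of $h$ as $\frac12y\cdot Wy$. For a fixed frame, $h^\circ(y)$ is the sum of $\frac12v\cdot Wv$, a deterministic term, and a centred Gaussian residual $\tilde h(y)$. The residual, the matrix $PWP$ and the data $(X_i,g_i)_{i\le k}$ are independent. Residuals on mutually orthogonal chains are uncorrelated.

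The variance of $\tilde h(y)$ is at most that of
$$h(y)-\tfrac12v\cdot Wv-t\,g_i\cdot v-(3t^2-2t^3,\ t^3-t^2)\cdot X_i .$$
In this expression the quadratic part of $h$ cancels. The cubic part contributes $n^{-1}\frac{\mu\ell}6t^3(1-t)^2(4-t)$, and the higher parts contribute $O(\ell^2/n)$. Since $4t^3(1-t)^2<0.139$,
$$n\,{\rm Var}\,\tilde h(y)\le V:=0.14\,\mu\ell/6 .$$
Given $PWP$ and the data, $F$ therefore deviates from its conditional mean by $s$ with probability at most $2e^{-kns^2/2V}$.

By rotation invariance this conditional mean depends only on the spectrum of $PWP$, and it is Lipschitz in operator norm. With high probability, the ordered eigenvalues of $W$ are uniformly within $o(1)$ of the semicircle quantiles. On that event, interlacing shows that the conditional mean is $f_n+o(1)$ for all frames at once, with $f_n$ deterministic.

We now count approximate critical points by their volume. A related passage from exact to approximate critical points appears in [14].

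**Lemma 5.** *Let $s\ge0$ and $X=(E,r)$ satisfy $\Theta(X)<s^2/2V$. For each $k$ there is $\eta>0$ such that, with high probability, no frame satisfies*
$$|h(\sigma_i)-E|\le\eta^2,\quad|\nabla h(\sigma_i)-r\sigma_i|\le\eta^2\quad(i\le k),\qquad|F(\boldsymbol\sigma)-f_n|\ge s.$$

*Proof.* Choose $\rho$ small, and then $\eta$ much smaller. In this proof $o(1)$ tends to zero as $n\to\infty$ and then $\rho\to0$. We work on the events of (F1) and of the preceding paragraph. By (F2) and a net, we may also assume that the Hessians at all unit vectors have spectral distribution close to the semicircle.

Let $\mathcal U$ be the set of frames with $|X_i-X|\le\rho$ and $|g_i|\le(1+\rho)\eta$ for all $i$, and $|F-f_n|\ge s-\rho$. Let $\omega$ be the volume of a ball of radius $\eta$ in $\mathbb R^{n-k}$. By independence and the concentration of $F$, the expected Haar measure of $\mathcal U$ on our event is at most
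$$\Big[\omega\Big(\frac n{2\pi\chi'(1)}\Big)^{n/2}\exp\Big(-n\Big(\frac12X\cdot\Sigma^{-1}X+\frac{s^2}{2V}-o(1)\Big)\Big)\Big]^k.\tag{11}$$

Suppose a frame $\boldsymbol\sigma$ as in the statement exists. Let $T_i$ be the compression of $\nabla^2h(\sigma_i)-r$ to the range of $P$. Consider the matrices $Z$ with columns $\sigma_i+v_i+u_i$, where
$$Pv_i=v_i,\quad|(T_i^2+\rho^2)^{1/2}v_i|\le\eta,\qquad Pu_i=0,\quad|u_i|\le\eta^2.$$
The frame $Z(Z^TZ)^{-1/2}$ has columns $\sigma_i+v_i+O(\eta^2/\rho^2)$. Its projected gradients are $T_iv_i+O(\eta^2/\rho^2)$. Its values of $X_i$ and $F$ differ from those of $\boldsymbol\sigma$ by $O(\eta/\rho)$. It therefore lies in $\mathcal U$.

If $Z$ has independent $N(0,1/n)$ entries, then $Z(Z^TZ)^{-1/2}$ is Haar distributed. Each $v_i$ ranges over an ellipsoid of volume $\omega\det(T_i^2+\rho^2)^{-1/2}\ge\omega e^{-n(\Omega(r)+o(1))}$. So the Haar measure of $\mathcal U$ is at least
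$$\big[\omega\,(n/2\pi)^{n/2}e^{-n(1/2+\Omega(r)+o(1))}\big]^k.$$
The ratio of (11) to this quantity is $\exp(kn[\Theta(X)-s^2/2V+o(1)])$. Markov's inequality concludes the proof. ∎

*Proof of Proposition 4.* Take $s=\mu\gamma\ell^3/245$. By (7) and (9),
$$2V\Theta(X_0)\le(1+O(\ell))\frac{0.14}{8640}\mu^2\gamma^2\ell^6<s^2 .$$
Lemma 3 supplies frames with data arbitrarily close to $X_0$, arbitrarily small tangential gradients, and $F$ at least an arbitrarily small negative number. Lemma 5 applied to these frames gives $\liminf_nf_n\ge-s$.

Next consider a unit vector whose energy is close to $E_*$. By (F1) its tangential gradient is small. By (5) its radial derivative is at least $r_0$ minus a small error. If either statement failed, a short step would raise the energy above the maximum.

By (8), $\Theta(E_*,r)<0$ for all $r\ge r_0$ other than $r_*$. Apply Lemma 5 with $k=1$ and $s=0$, and cover the bounded range of $r$, outside a neighbourhood of $r_*$, by finitely many of the resulting intervals. It follows that the radial derivative is close to $r_*$.

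Take a frame of $k$ such near-ground states. Since $\Theta(X_*)=0$, Lemma 5 applies at $X_*$ with any positive value of its parameter $s$. So $F$ is arbitrarily close to $f_n$ at this frame. By (9), (10) and Cauchy–Schwarz, $h$ and $h^\circ$ differ by $O(\ell^{7/2})$ on the chains ending there. We obtain $k$ mutually orthogonal chains, all ending at near-ground states, with
$$\frac1k\sum_i\min_j[h(y_j^i)-A(t_j)]\ge-\frac{\mu\gamma\ell^3}{241}.$$
The summands are bounded above by (F1). Hence a positive fraction of them, independent of $k$, are at least $-\mu\gamma\ell^3/240$. As $k$ is arbitrary, the profile is plentiful. ∎

## 5 Too few replicas leave room for a gain

We embed a given tree in $\mathbb R^N$ from the root, making every new increment orthogonal to all earlier ones. The leaves then have overlaps $Q$. The *surplus* of an embedded point at level $q$ is its energy minus $\int_0^q\sqrt{\xi''}$.

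We use Lemma 2 finitely many times, and omit its arbitrarily small errors. We also omit the error from filling an arbitrarily short initial interval of levels with arbitrary orthogonal increments. Gaussian concentration turns the resulting bounds in probability into bounds on $\epsilon^-(Q)$.

A *plain move* extends the embedding along an edge without loss of surplus, by Lemmas 2 and 3. Plain moves alone give $\epsilon^-(Q)\ge0$, which completes case (c).

For a *deep move*, take a thin block $[a,b]$ as in Section 4.2, a cluster $\mathcal V$ at level $a$, and a subcluster $\mathcal V^*$ at level $b$. Lay a chain from Proposition 4 along the path from $\mathcal V$ to $\mathcal V^*$, including all branching levels of the path among the $t_j$. Complete the side branches by plain moves. The leaves of $\mathcal V^*$ gain $G$, and the other leaves of $\mathcal V$ lose at most $L$, where
$$G=\lambda\Delta=(1+O(\ell))\frac a{\psi(a)}\frac{\gamma^2\ell^5}{1440},\qquad L=\frac a{\psi(a)}\frac{\mu\gamma\ell^4}{240}.\tag{12}$$

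### 5.1 Regular trees

We prove the lower bound of Theorem 2. A regular tree with at most $m$ leaves has $K\le\log_2m$ branching levels. Fix $\eta>0$. The levels cut $[\eta,1]$ into at most $K+1$ intervals, over each of which the tree consists of unbranched edges. We can make a separate deep move on each edge, with no losses.

Fix $\eta'\ll\eta$. If some interval is longer than $\eta'$, every leaf gains a positive constant depending only on $p,\eta,\eta'$. Otherwise (3) and (12) give $G=(1+O(\eta'/\eta))(\int_a^b\varrho)^5$ on each interval. By Hölder's inequality every leaf gains at least
$$(1-O(\eta'/\eta))\,(K+1)^{-4}\Big(\int_\eta^1\varrho\Big)^5 .$$
Let $m\to\infty$, then $\eta'\to0$, then $\eta\to0$. ∎

### 5.2 Arbitrary trees

Take $B$ consecutive intervals of levels, called *rounds*, each divided into thin blocks. Let $L_\nu$ be the largest $L$ in round $\nu$. Given $\kappa\in(0,\frac12)$, let $G_\nu$ be the sum of the $G$'s in that round after deleting the $\lfloor\kappa^{-1}\log m\rfloor$ largest.

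**Lemma 6.** *If $m\kappa^B<1$, then*
$$\epsilon_m^-\ge\min_{\nu\le B}\Big(G_\nu-\sum_{\nu'<\nu}L_{\nu'}\Big).$$

*Proof.* All leaves are active at the start of the first round. In each block, consider each cluster $\mathcal V$ of active leaves. If it has a subcluster $\mathcal V^*$ at the end of the block with $|\mathcal V^*|\ge(1-\kappa)|\mathcal V|$, make the deep move towards $\mathcal V^*$. The other leaves of $\mathcal V$ are then *dropped*, and stay inactive until the next round begins. Leaves that finish a round without being dropped *retire* for good. All other moves are plain. Leaves in the same cluster have the same history, so these rules are consistent.

When a leaf is dropped, the size of its cluster is multiplied by at most $\kappa$. It cannot be dropped in all $B$ rounds, so it retires in some round $\nu$. It loses at most $L_{\nu'}$ in each earlier round.

In round $\nu$ it gains in every block, except those in which its cluster has no subcluster $\mathcal V^*$. Each such block multiplies the size of its cluster by less than $1-\kappa$. There are at most $\kappa^{-1}\log m$ of them. ∎

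*Lower bound in Theorem 1(a).* Let $p$ be the lowest degree in $\xi$. As $a\to0$,
$$\mu\to p-2,\qquad\gamma\to p(p-2)/4,\qquad a/\psi(a)\sim{\rm const}\cdot a^{p/2}.$$
Fix a small $q_*$. For a constant $C_0>0$, and up to factors as close to one as we wish, (12) reads
$$G=C_0\,a^{p/2}\ell^5,\qquad L=\frac{24}p\,C_0\,a^{p/2}\ell^4\qquad(a\le q_*).$$

Let $J=\lceil e^{\sqrt{\log m}}\rceil$, and define $\ell$ by $(1+\ell)^{Jp/2}=16$. Each round consists of $J$ blocks with $b/a=1+\ell$, and the last round ends at $q_*$. Take $\kappa=J^{-1}\log^2m$. The least $B$ with $m\kappa^B<1$ is $(1+o(1))\sqrt{\log m}$, and only a fraction $1/\log m$ of the blocks is deleted in each round.

Suppose round $\nu$ starts where $q^{p/2}=y$. Summing geometric series gives, again up to factors close to one,
$$G_\nu=\frac{30}p\,C_0\ell^4y,\qquad\sum_{\nu'<\nu}L_{\nu'}\le\frac{24}p\cdot\frac{16}{15}\,C_0\ell^4y=\frac{25.6}p\,C_0\ell^4y .$$
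Since $y\ge16^{-B}q_*^{p/2}$, Lemma 6 gives
$$\epsilon_m^-\ge c\,\ell^4\,16^{-B}=\exp\big(-(4+\log16+o(1))\sqrt{\log m}\big).$$
Finally $4+\log16<7$. ∎

*Lower bound in Theorem 1(b).* Choose a closed interval $I\subset(0,1)$ on which $\psi''>0$. On blocks of small length $d$ inside $I$, (12) gives $G\ge cd^5$ and $L\le Cd^4$.

Put $B=\lceil2\sqrt{\log m/\log\log m}\rceil$. Cut $I$ into $B$ equal rounds, and cut round $\nu$ into $B^{2B-\nu}$ blocks of equal length $d_\nu$. Thus $d_\nu=Bd_{\nu-1}$. Take $\kappa=2B^{-B}\log m$. Then $B\log(1/\kappa)\sim2\log m$, so $m\kappa^B<1$, and at most half the blocks of a round are deleted. Hence
$$G_\nu\ge c'd_\nu^4/B,\qquad\sum_{\nu'<\nu}L_{\nu'}\le2Cd_\nu^4/B^4 .$$
Lemma 6 gives
$$\epsilon_m^-\ge c''B^{-8B-1}=\exp\big(-(8+o(1))\sqrt{\log m\log\log m}\big).$$
This completes the proof of Theorem 1. ∎

## 6 Conclusions and future program

The critical branching number of [1] has a concrete meaning even when it is close to one. Across a band of relative width $\ell$, a cluster has to shed a fraction of order $\ell$ of its replicas. If it sheds that much, Lemma 1 allows the decreasing Parisi function as an order parameter. If it sheds much less, Proposition 4 lets it follow the ground state of the band, at a cost to the side branches that is smaller than its gain. A regular tree sheds at least half of each cluster at every level, and so wastes replicas.

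We have not matched the constants in the exponents of Theorem 1. In case (a), a formal optimisation of the trees in Lemma 1 suggests $\epsilon_m^+=\exp(-(2+o(1))\sqrt{\log m})$, independently of $p$. We have no proof of this. A proof would seem to require the exact trade-off between the energy of a state and the energies of its ancestors, of which Proposition 4 controls one endpoint. Positive temperature, external fields and Ising spins are also left open.
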